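\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\fV}{\mathfrak V}
\newcommand{\fW}{\mathfrak W}
\newcommand{\fG}{\mathfrak G}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\ob}{\mathrm o}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The Schl\"ogl model with unpenalized unstable modes]{Finite and infinite time-horizon optimal control of the Schl\"ogl model with unpenalized unstable modes}
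\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The one-dimensional Schl\"ogl equation is considered under Neumann boundary conditions, and is assumed to be globally stabilizable to its unstable zero equilibrium. The cost penalizes the control and the first $N$ Fourier modes, with no terminal term. It is shown that the finite time-horizon optimal costs converge to the optimal cost of stabilization, for every initial state, if and only if the cubic is not odd or no unstable mode is left unpenalized. For a cubic which is not odd, the spatial mean alone thus suffices, whatever the number of unstable modes. Suppose that, for such a cubic, some unstable mode is unpenalized and the linearization is hyperbolic, with eigenvalues $\lambda>0>-\sigma$ next to zero. Then the worst-case error on a ball decays with the exact exponent $4\min\{\lambda/3,\sigma\}$, and small initial states select intermediate solutions of the algebraic Riccati equation on logarithmic horizons. Further, receding horizon control with a fixed sampling time is unstable for every horizon $T$, and its worst-case ultimate error on a ball is asymptotic to a positive multiple of $\e^{-2\lambda T}$.
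\end{abstract}

\maketitle

\section{Introduction}
This manuscript asks how much of the state must be penalized so that finite time-horizon (FTH) optimal control problems approximate the infinite time-horizon (ITH) problem of optimal stabilization. For stabilizable linear systems with quadratic costs and no terminal term, every unstable mode must be observed by the cost. Otherwise the FTH costs converge to a solution of the algebraic Riccati equation which is not the stabilizing one~\cite{Willems71,Kucera72,CallierWillems81}.

For nonlinear systems, Rodrigues~\cite[Thm.~2.13]{Rod22} obtains the approximation under the hypothesis that long FTH optimal trajectories visit states with small ITH cost. In~\cite[sect.~4.3]{Rod22} this hypothesis is verified for the Schl\"ogl model, when the cost contains a large enough number $N$ of Fourier modes. It is suggested there that the cost should, roughly, contain the most unstable part of the dynamics. It is also noted that the nonlinearity does not preserve the property of having zero mean, which obstructs a simpler verification.

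We determine the smallest possible $N$, and that obstruction turns out to be the relevant mechanism. Assuming global stabilizability, we show in Theorem~\ref{T:conv} that $N=1$ suffices for every diffusion coefficient if the cubic is not odd. If the cubic is odd, then every unstable mode has to be penalized.

We then describe the regime in which the approximation holds although the linearization is not detectable. Here we assume that the linearization is hyperbolic, and we denote by $\lambda>0>-\sigma$ its eigenvalues next to zero. There are three results.
\begin{itemize}
\item The worst-case error of the optimal cost on a ball has the exact exponent $4\min\{\lambda/3,\sigma\}$. If $\lambda<3\sigma$, it is comparable to $\e^{-4\lambda T/3}$ (Theorem~\ref{T:rate}).
\item For small states and long horizons, the FTH value function is given to leading order by a finite-dimensional quartic minimization (Theorem~\ref{T:form}). As the horizon grows, it passes through a chain of Riccati solutions (Corollary~\ref{C:stairs}).
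\item Receding horizon control (RHC) with a fixed sampling time is unstable for every horizon. For long horizons it creates two spurious attracting states, located to leading order at $\pm\e^{-2\lambda T}\psi$ for an explicit profile $\psi$ (Theorem~\ref{T:rhc}).
\end{itemize}
The exponents are the same for all $N$ in this regime, and they involve the \emph{least} unstable mode. The factor $4/3$ has a simple explanation. Letting that mode reach an amplitude $\rho$ at time $T$ saves a control effort of order $\rho\e^{-\lambda T}$. The quadratic term passes $\rho^2$ to the mean, at a cost of order $\rho^4$. The best choice is $\rho\sim\e^{-\lambda T/3}$.

The closest recent work is by Azmi and Rodrigues~\cite{AzmiRod26}. They prove exponential stability of RHC with finite-dimensional state penalizations, including for the Schl\"ogl model, under a quadratic detectability inequality. That inequality fails in our regime; see section~\ref{S:remarks}. The exponential turnpike and RHC estimates in~\cite{TrelatZuazua15,KunPfeiffer20,PalChiuGupta26} likewise rest on detectability or definiteness conditions for the linearized problem. For FTH approximations of other semilinear parabolic problems see~\cite{CasasKunisch22}.

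Nonlinear detectability is known to give practical stability of RHC in discrete time~\cite{GrimmMesTunTee05}, and we use that argument in one step. The results above add sharp quantitative information for a model where detectability comes from the nonlinearity only. Failure of RHC for all horizons is known in a different situation, with a nonstabilizable linearization~\cite{MullerWorthmann17}. Recovering missing directions from higher order terms is familiar in controllability~\cite{CoronCrepeau04}.

\bigskip\noindent
{\bf Contents and notation.}
Section~\ref{S:ocp} characterizes convergence. Section~\ref{S:hidden} contains the rates and the expansion of the value function, and section~\ref{S:rhc} concerns RHC. The assumptions are discussed in section~\ref{S:remarks}, and section~\ref{S:final} concludes.

We write $\R_0\coloneqq(0,+\infty)$, $H\coloneqq L^2(0,1)$, and $\cH\coloneqq H^1(0,1)$. The symbols $|\cdot|$ and $(\cdot,\cdot)$ refer to $H$ or to a Euclidean space, and $\|\cdot\|$ is the norm of $\cH$. Recall that $\cH\hookrightarrow L^\infty(0,1)$. We set $e_0\coloneqq1$ and $e_k\coloneqq\sqrt2\cos(k\pi x)$. The orthogonal projection in $H$ onto $\cE_n\coloneqq\operatorname{span}\{e_0,\dots,e_{n-1}\}$ is denoted by $P_n$. The letters $c$ and $C$ stand for positive constants which may change from line to line.

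\section{Optimal control problems}\label{S:ocp}

\subsection{General setting}
Let $\nu>0$ and $\zeta_1<0<\zeta_3$. In the spatial interval $(0,1)$, under homogeneous Neumann boundary conditions, we consider
\begin{equation}\label{sys}
\dot y=\nu\Delta y+g(y)+Bu,\qquad y(0)=z\in\cH,\qquad g(y)\coloneqq-y(y-\zeta_1)(y-\zeta_3).
\end{equation}
Here $B\in\mathcal L(\R^M,H)$. Controls are square integrable and take values in a closed convex set $\mathbf C\subseteq\R^M$ having $0$ in its interior. A \emph{trajectory} is a pair $(y,u)$ formed by such a control and the corresponding strong solution. We put
\[
a\coloneqq\zeta_1+\zeta_3,\qquad b\coloneqq-\zeta_1\zeta_3>0,\qquad A\coloneqq\nu\Delta+b,\qquad F(y)\coloneqq ay^2-y^3 .
\]
Thus $\dot y=Ay+F(y)+Bu$, and the cubic $g$ is odd exactly when $a=0$. We have $Ae_k=\lambda_ke_k$ with $\lambda_k\coloneqq b-\nu\pi^2k^2$.

Given $\gamma>0$ and an integer $N\ge1$, the cost on a time interval $I$ is
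\[
\cJ_I=\cJ_I(y,u)\coloneqq\tfrac12\int_I\bigl(\gamma|P_Ny|^2+|u|^2\bigr)\,\dd t .
\]
The FTH and ITH value functions are the following infima over trajectories issued from $z$:
\[
\fV_T(z)\coloneqq\inf\cJ_{(0,T)}(y,u),\qquad
\fV(z)\coloneqq\inf\{\cJ_{\R_0}(y,u)\mid y\in L^2(\R_0,H)\}.
\]

We have $g'\le C$ and $wg(w)\le\min\{Cw^2,C-w^2\}$. Testing~\eqref{sys} with $y$ and $-\Delta y$ therefore gives global existence and the standard estimates
\begin{subequations}
\begin{align}
\|y(t)\|&\le C\e^{C(t-s)}\bigl(\|y(s)\|+|u|_{L^2(s,t)}\bigr),&&s\le t,\label{E1}\\
\|y(t)\|&\le C\bigl(|y(s)|+|u|_{L^2(s,t)}\bigr),&&\tfrac14\le t-s\le1,\label{E2}\\
\|y(t)\|&\le C\bigl(1+\|z\|+|u|_{L^2(0,t)}\bigr),&&t\ge0.\label{E3}
\end{align}
\end{subequations}
On a bounded interval $I$, bounded data give solutions bounded in $L^2(I,H^2)\cap H^1(I,H)$, hence precompact in $\mathcal C(\overline I,H)$. In particular, FTH optimal pairs exist. They need not be unique. The restriction of an optimal pair to a final subinterval is again optimal. The energy estimates also show that a trajectory with $y\in L^2(\R_0,H)$ has $y\in L^2(\R_0,H^2)\cap H^1(\R_0,H)$, so our ITH problem is that of~\cite[sect.~4.3]{Rod22}.

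The following stabilizability property is assumed throughout.

\begin{assumption}\label{A:stab}
There is $C>0$ such that, from every $z\in\cH$, some trajectory satisfies $\int_0^\infty(|y|^2+|u|^2)\,\dd t\le C\|z\|^2$.
\end{assumption}

Thus $\fV_T(z)\le\fV(z)\le C\|z\|^2$, and $\fV_T(z)$ is nondecreasing in $T$. We denote
\[
\fG_R(T)\coloneqq\sup_{\|z\|\le R}\bigl(\fV(z)-\fV_T(z)\bigr).
\]

\subsection{What the mean detects}
An equilibrium is a solution of $\nu\phi''+g(\phi)=0$ with $\phi'(0)=\phi'(1)=0$. We shall use $G(w)\coloneqq\int_0^wg$ and the energy $E(y)\coloneqq\int_0^1(\tfrac\nu2y_x^2-G(y))\,\dd x$.

The next proof compares the two branches of a level set of $G$, as is done for Abelian integrals in~\cite{LiZhang96,LiuXiao13}. The equilibria in the odd case are those of~\cite{ChafeeInfante74}.

\begin{lemma}\label{L:equil}
There is an equilibrium $\phi\ne0$ with $P_N\phi=0$ if and only if $a=0$ and $\lambda_N>0$.
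\end{lemma}

\begin{proof}
Let $a\ne0$. Changing the sign of the state, we may assume $a>0$. We show that every nonconstant equilibrium has negative mean. Let $m_-<m_+$ be the extreme values of $\phi$. Where they are attained we have $\phi'=0$, and $\phi''\ne0$ by uniqueness for the {\sc ode}. Hence $g(m_-)<0<g(m_+)$, which forces $\zeta_1<m_-<0<m_+<\zeta_3$.

Further, $\frac\nu2\phi'^2+G(\phi)$ equals the constant $G_0\coloneqq G(m_\pm)$, and $\phi$ consists of finitely many monotone arcs joining $m_-$ and $m_+$. For $0<s\le G_0$, let $w_-(s)<0<w_+(s)$ be the solutions of $G(w)=s$ in $[m_-,m_+]$. Then $(\phi,1)$ is a positive multiple of
\[
\int_{m_-}^{m_+}\frac{w\,\dd w}{\sqrt{G_0-G(w)}}
=\int_0^{G_0}\Bigl(\frac1{q(w_+(s))}-\frac1{q(w_-(s))}\Bigr)\frac{\dd s}{\sqrt{G_0-s}},
\]
where $q(w)\coloneqq g(w)/w=b+aw-w^2$ is positive in $(\zeta_1,\zeta_3)$. We have $0<-w_-<-\zeta_1<\zeta_3$ and $G(-w_-)-G(w_-)=\frac23a|w_-|^3>0$. Since $G$ increases in $(0,\zeta_3)$, it follows that $w_+<-w_-$. Therefore
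\[
q(w_+)-q(w_-)=(w_+-w_-)(a-w_+-w_-)>0,
\]
and the integral is negative.

Now let $a=0$. If $\lambda_N\le0$ and $P_N\phi=0$, then $\int\phi^4=(A\phi,\phi)\le0$, so $\phi=0$. If $\lambda_N>0$, we minimize the energy on $(0,\frac1{2N})$ among the functions vanishing at $\frac1{2N}$. Small multiples of $e_N$ have negative energy, so the minimizer is nonzero. Reflect it oddly about $\frac1{2N}$, and then evenly about the multiples of $\frac1N$. This gives an equilibrium with zero mean which involves only the modes $e_{jN}$.
\end{proof}

Near zero the mean gives quantitative information, with a fourth power in place of the usual square.

\begin{lemma}\label{L:quartic}
Let $a\ne0$. There is $r_0>0$ such that every trajectory with $\|y(t-1)\|\le r_0$ and $\cJ_{(t-1,t)}\le r_0^2$ satisfies $\|y(t)\|^4\le C\cJ_{(t-1,t)}$.
\end{lemma}

\begin{proof}
Take $t=1$ and write $\cJ=\cJ_{(0,1)}$. For small $r_0$, by~\eqref{E1}, the modulus of $y$ is at most $|a|/2$ for times in $[0,1]$. The mean $m\coloneqq(y,1)$ satisfies $|m|\le|P_Ny|$ and
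\[
\dot m=bm+\int_0^1y^2(a-y)\,\dd x+(Bu,1).
\]
Multiplying by $s(1-s)$ and integrating by parts in time, we find $\int_0^1s(1-s)|y(s)|^2\,\dd s\le C\cJ^{1/2}$. Thus $|y(s)|^2\le C\cJ^{1/2}$ for some $s\in[\frac14,\frac34]$, and~\eqref{E2} gives the result.
\end{proof}

\begin{lemma}\label{L:global}
Let $a\ne0$ or $\lambda_N\le0$. Then $\|y(t)\|\to0$ along every trajectory with $\cJ_{\R_0}<+\infty$. Further, given $R,\eps,\delta>0$, there is $T_*$ such that every trajectory with $\|z\|+\cJ_{(0,T_*)}\le R$ satisfies $\|y(t)\|\le\eps$ for some $t\in\delta\N\cap[0,T_*]$.
\end{lemma}

\begin{proof}
We claim that, given $R',\eps>0$, there are $L,c>0$ such that
\[
\sup_{[t-L,t]}\|y\|\le R'\quad\text{and}\quad\cJ_{(t-L,t)}\le c\qquad\Longrightarrow\qquad\|y(t)\|\le\eps .
\]
Both assertions follow from this claim and~\eqref{E3}. For the second one, take $L\in\delta\N$ and note that among sufficiently many consecutive intervals of length $L$ there is one with cost at most $c$.

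We prove the claim by a LaSalle-type argument. If it fails, there are trajectories on $[-n,0]$ with $\|y_n\|\le R'$, with cost at most $1/n$, and with $\|y_n(0)\|>\eps$. A subsequence converges in $H$, locally uniformly in time, to a solution $y$ of the free dynamics on $(-\infty,0]$. This solution is bounded in $\cH$ and $P_Ny=0$. By~\eqref{E2}, we reach a contradiction if we show that $y=0$.

If $a=0$ and $\lambda_N\le0$, then $\frac{\dd}{\dd t}|y|^2\le-2|y|^4$. So $|y(t)|^2\le\frac1{2(t-s)}$ for all $s<t$, and $y=0$.

Let $a\ne0$. Since $E(y)$ is bounded and $\frac{\dd}{\dd t}E(y)=-|\dot y|^2$, there are $t_n\to-\infty$ with $|\dot y(t_n)|\to0$. Then $y(t_n)$ is bounded in $H^2$, and a subsequence converges in $\cH$ to an equilibrium $\phi$ with $P_N\phi=0$. Lemma~\ref{L:equil} gives $\phi=0$. Lemma~\ref{L:quartic} then gives $y(t_n+1)=0$ for large $n$ in this subsequence. Hence $y=0$.
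\end{proof}

\subsection{The convergence criterion}

\begin{theorem}\label{T:conv}
Under Assumption~\ref{A:stab}, we have $\lim_{T\to+\infty}\fV_T(z)=\fV(z)$ for every $z\in\cH$ if and only if
\begin{equation}\label{crit}
\zeta_1+\zeta_3\ne0\qquad\text{or}\qquad\nu\pi^2N^2\ge-\zeta_1\zeta_3 .
\end{equation}
In that case $\fG_R(T)\to0$ for every $R>0$. Furthermore, every sequence of FTH optimal controls for $z$, with horizons $T_n\to+\infty$ and extended by zero, has a subsequence converging strongly in $L^2(\R_0,\R^M)$. The limit trajectory satisfies $\cJ_{\R_0}(y,u)=\fV(z)$ and $\|y(t)\|\to0$.
\end{theorem}

\begin{proof}
Suppose that~\eqref{crit} fails, and take $\phi$ from Lemma~\ref{L:equil}. Then $\fV_T(\phi)=0$ for all $T$, and $E(\phi)=-\frac14\int\phi^4<0$. Along any trajectory,
\[
\tfrac{\dd}{\dd t}E(y)=-(\dot y-Bu,\dot y)\le\tfrac14|Bu|^2 .
\]
If $y\in L^2(\R_0,H)$, then $E(y(t))\to0$ by~\eqref{E2}. Hence $\int_0^\infty|Bu|^2\,\dd t\ge4|E(\phi)|$ for every ITH competitor issued from $\phi$, and $\fV(\phi)>0$.

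Suppose that~\eqref{crit} holds, and let $\|z\|\le R$ and $\eps>0$. By Lemma~\ref{L:global}, for $T$ large depending on $(R,\eps)$ only, an FTH optimal state satisfies $\|y(t)\|\le\eps$ at some $t\le T$. As in~\cite{Rod22}, concatenation at time $t$ gives $\fV(z)\le\fV_T(z)+C\eps^2$. Thus $\fG_R(T)\to0$.

Let $(y_n,u_n)$ be optimal for the horizon $T_n$. Along a subsequence, $(P_Ny_n,u_n)1_{(0,T_n)}$ converges weakly in $L^2(\R_0)$ to $(P_Ny,u)$, where $(y,u)$ is a trajectory. Lower semicontinuity gives $\cJ_{\R_0}(y,u)\le\fV(z)$. Since $\cJ_{\R_0}(y,u)\ge\fV_T(z)$ for all $T$, equality holds. So the costs converge, and the convergence is strong. Finally, $\|y(t)\|\to0$ by Lemma~\ref{L:global}.
\end{proof}

\section{Unpenalized unstable modes}\label{S:hidden}

\subsection{General setting}
In this section and the next one we add the following assumption.

\begin{assumption}\label{A:hid}
We have $a\ne0$, $\lambda_N>0$, and $\lambda_k\ne0$ for all $k$.
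\end{assumption}

Let $K\ge N$ be the largest index with $\lambda_K>0$, and set
\[
\lambda\coloneqq\lambda_K,\qquad\sigma\coloneqq-\lambda_{K+1},\qquad\cU\coloneqq\operatorname{span}\{e_N,\dots,e_K\}.
\]
We split $y=y^\ob+y^++y^-$, with $y^\ob\coloneqq P_Ny$, $y^+\in\cU$, and $y^-\in\cE_{K+1}^\perp$. We write $y^\perp\coloneqq y^++y^-$. On $\cE_{K+1}$ the operator $\e^{tA}$ is defined for all real $t$.

We have $B^*e_k\ne0$ for all $k\le K$. Indeed, the trajectory given by Assumption~\ref{A:stab} for $z=\eps e_k$ has $\sup\|y\|\le C\eps$, by~\eqref{E1} and~\eqref{E2}. If $B^*e_k=0$, the boundedness of $(y,e_k)$ forces $\eps=-\int_0^\infty\e^{-\lambda_kt}(F(y),e_k)\,\dd t=O(\eps^2)$, which is absurd for small $\eps$.

Thus the linearization is controllable in $\cE_{K+1}$, and it has no eigenvalue on the imaginary axis. By classical theory~\cite{Willems71,Kucera72}, the equation
\begin{equation}\label{ric}
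A\Pi+\Pi A-\Pi BB^*\Pi+\gamma P_N=0
\end{equation}
has a unique symmetric stabilizing solution in $\cE_{K+1}$. The form $\frac12|x|_\Pi^2\coloneqq\frac12(\Pi x,x)$ is the least cost of stabilizing the linearized system from $x$. It is positive definite, because all modes in $\cE_{K+1}$ are unstable.

We extend $\Pi$ by zero on $\cE_{K+1}^\perp$ and put $A_\Pi\coloneqq A-BB^*\Pi$. This operator is block triangular and generates an exponentially stable analytic semigroup. Fix $\omega\in(0,\lambda)$ such that the norms of $\e^{tA_\Pi}$ in $\mathcal L(H)$ and $\mathcal L(\cH)$ are at most $C\e^{-2\omega t}$. For $\dot d=A_\Pi d+f$ on $(0,T)$ we have, uniformly in $T$,
\begin{equation}\label{lin}
\sup\|d\|+|d|_{L^2(H)}\le C\bigl(\|d(0)\|+|f|_{L^2(H)}\bigr),\qquad
\|d(t)-\e^{tA_\Pi}d(0)\|\le C\sup_{(0,t)}|f| .
\end{equation}
From~\eqref{ric} and the definition of $\Pi$, we also find
\begin{equation}\label{eig}
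A_\Pi^*\Pi e_K=-\lambda\Pi e_K,\qquad A_\Pi e_{K+1}=-\sigma e_{K+1}.
\end{equation}

\subsection{Estimates for the optimality system}
Fix $0<\theta<\min\{\sigma,\lambda/2\}$ with $3\theta\ne\lambda$, and put $\kappa\coloneqq\theta/3$. In this subsection $(y,u)$ is any FTH optimal pair, for a horizon $T>0$ and an initial state with
\[
0<\eps\coloneqq\|z\|\le\eps_0 .
\]
The small number $\eps_0$ and all constants are independent of $z$, of $T$, and of the pair. The standard first order conditions (see, e.g.,~\cite{Troltzsch10}) read
\begin{equation}\label{adj}
-\dot p=Ap+F'(y)p+\gamma y^\ob,\qquad p(T)=0,\qquad u=\operatorname{Proj}_{\mathbf C}(-B^*p).
\end{equation}

\begin{lemma}\label{L:apriori}
On $[0,T]$ we have $\|y\|\le C\eps^{1/2}$, $|p|\le C\eps$, and $u=-B^*p$.
\end{lemma}

\begin{proof}
The cost is at most $C\eps^2$. The first bound follows from~\eqref{E1} on $[0,1]$, and then from Lemma~\ref{L:quartic} by induction on unit intervals. Next, we write
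\[
-\dot p=A_\Pi^*p+\Pi BB^*p+F'(y)p+\gamma y^\ob .
\]
We have $B^*p=-u$ except at the times where $u\in\partial\mathbf C$, which form a set of measure at most $C\eps^2$. Duhamel's formula gives $\sup|p|\le C\eps+C(\eps^2+\eps^{1/2})\sup|p|$. Thus $|p|\le C\eps$, and the constraint is inactive.
\end{proof}

The condition $p^+(T)=0$ does not determine $y^+(T)$ at the linear level. We first treat this vector as a parameter, and set
\[
\xi\coloneqq y^+(T),\qquad\rho\coloneqq|\xi|,\qquad h(t)\coloneqq\eps^{1/2}\e^{-\theta t}+\rho\e^{-\kappa(T-t)}.
\]
Note that $h\le C\eps^{1/2}$. The next lemma separates three orders of magnitude.

\begin{lemma}\label{L:weights}
On $[0,T]$ we have
\[
\|y\|\le Ch,\qquad|y^\ob|+|p|\le Ch^2,\qquad|p^\perp|\le C(\eps\e^{-\lambda t}+h^3).
\]
\end{lemma}

\begin{proof}
We integrate $y^-$ and $p^+$ forward from $0$, and $y^+$ and $p^-$ backward from $T$. With $f\coloneqq\|y\|^2+|p|$, this gives
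\begin{align}
\|y^\perp(t)\|&\le C\Bigl(\eps\e^{-\sigma t}+\rho\e^{-\lambda(T-t)}+\int_0^t\bigl(1+(t-s)^{-\frac12}\bigr)\e^{-\sigma(t-s)}f\,\dd s+\int_t^T\e^{-\lambda(s-t)}f\,\dd s\Bigr),\label{D1}\\
|p^\perp(t)|&\le C\Bigl(\eps\e^{-\lambda t}+\int_0^t\e^{-\lambda(t-s)}\|y\||p|\,\dd s+\int_t^T\e^{-\sigma(s-t)}\|y\||p|\,\dd s\Bigr).\label{D2}
\end{align}
The penalized components solve
\begin{equation}\label{obs}
\dot y^\ob=Ay^\ob-P_NBB^*p^\ob+f_1,\qquad-\dot p^\ob=Ap^\ob+\gamma y^\ob+f_2,
\end{equation}
where $|f_1|\le C(\|y\|^2+|p^\perp|)$ and $|f_2|\le C\|y\||p|$. In $\cE_N$, let $S\coloneqq(A^2+\gamma P_NBB^*)^{1/2}$, so that $S\ge\lambda_{N-1}>\lambda$. The functions $\alpha_\pm\coloneqq\gamma y^\ob+(A\pm S)p^\ob$ determine $(y^\ob,p^\ob)$ and satisfy
\[
\dot\alpha_\pm=\mp S\alpha_\pm+\gamma f_1-(A\pm S)f_2,\qquad|\alpha_+(0)|\le C\eps,\qquad\alpha_-(T)=\alpha_+(T).
\]
Integrating $\alpha_+$ forward and $\alpha_-$ backward, we obtain
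\begin{equation}\label{D3}
|y^\ob(t)|+|p^\ob(t)|\le C\Bigl(\eps\e^{-\lambda t}+\int_0^T\e^{-\lambda|t-s|}\bigl(\|y\|^2+\|y\||p|+|p^\perp|\bigr)\,\dd s\Bigr).
\end{equation}

Let $Y\coloneqq\max\|y\|/h$ and $Z\coloneqq\max(|y^\ob|+|p|)/h^2$. By Lemma~\ref{L:apriori},
\[
\|y\|^2\le C\eps^{1/2}Yh,\qquad|y^\ob|+|p|\le C\eps^{1/4}Z^{1/2}h,\qquad\|y\||p|\le C\eps^{1/2}Zh^2 .
\]
We have $h(s)\le\e^{\theta(t-s)}h(t)$ for $s\le t$, and $h(s)\le\e^{\kappa(s-t)}h(t)$ for $s\ge t$. Since $\theta<\sigma$, $2\theta<\lambda$, and $2\kappa<\min\{\sigma,\lambda\}$, the estimates~\eqref{D1}, \eqref{D2}, and~\eqref{D3} yield
\[
Y\le C+C\eps^{1/4}(Y+Z^{1/2}),\qquad Z\le C(1+Y^2+\eps^{1/2}Z).
\]
For small $\eps_0$, the second inequality gives $Z\le C(1+Y^2)$, and the first one then gives $Y\le C$.

Finally, we insert $\|y\||p|\le Ch^3$ in~\eqref{D2}. We use $3\kappa<\sigma$ and, since $3\theta\ne\lambda$, the bound $\int_0^t\e^{-\lambda(t-s)}\e^{-3\theta s}\,\dd s\le C(\e^{-\lambda t}+\e^{-3\theta t})$. This gives the last assertion.
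\end{proof}

Now we bound $\rho$. We use a multiplier which reflects the fact that $y^\ob$ scales as the square of $y^\perp$.

\begin{lemma}\label{L:terminal}
We have $\rho\le C\eta$, where $\eta\coloneqq(\eps\e^{-\lambda T})^{1/3}+\eps^{1/2}\e^{-\theta T}$.
\end{lemma}

\begin{proof}
Let $\Phi\coloneqq(p,y+y^\ob)$. From the state and adjoint equations, $u=-B^*p$, and the identity $2F(y)-F'(y)y=y^3$, we find
\[
\dot\Phi=-2\gamma|y^\ob|^2-2|u|^2-\bigl(p^\perp,Bu+F(y)\bigr)+\bigl(p,y^3-F'(y)y^\ob\bigr),\qquad\Phi(T)=0 .
\]
Put $\tilde h(t)\coloneqq\eta\e^{\lambda(T-t)}+\rho\e^{-\kappa(T-t)}$. Then $h\le\tilde h$ and $|p^\perp|\le C\tilde h^3$. By Lemma~\ref{L:weights},
\[
|\Phi|\le2|p^\ob||y^\ob|+|p^\perp||y|\le C\tilde h^4,
\]
and the last two terms in $\dot\Phi$ are bounded by $Ch\tilde h^4\le C\eps^{1/2}\tilde h^4$. For $1\le L\le T$, we integrate over $(T-L,T)$ and use Lemma~\ref{L:quartic}:
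\[
\rho^4\le C\cJ_{(T-L,T)}\le C\e^{4\lambda L}\eta^4+C(\e^{-4\kappa L}+\eps^{1/2})\rho^4 ,
\]
with $C$ independent of $L$. Fix $L$ large and $\eps_0$ small, so that the last term can be absorbed. This settles the case $T\ge L$. For $T<L$ we have $\rho\le C\eps^{1/2}\le C\eta$.
\end{proof}

The next lemma isolates the freely growing part of the state. Let
\[
v(t)\coloneqq\e^{(t-T)A}\xi,\qquad w\coloneqq y-v,\qquad\ell(t)\coloneqq\e^{-\kappa t}+\e^{-\kappa(T-t)}.
\]
Then $\|v\|\le C\eps^{1/2}\e^{-\lambda(T-t)}$, $w^\ob=y^\ob$, and $\dot w=Aw+F(y)+Bu$.

\begin{lemma}\label{L:layers}
On $[0,T]$ we have
\[
\|w\|+|u|\le C\eps\ell,\qquad|F(y)-av^2|\le C\eps^{3/2}\ell,\qquad|p-\Pi w|\le C\bigl(\eps^{3/2}+\eps\e^{-\omega(T-t)}\bigr).
\]
\end{lemma}

\begin{proof}
We have $h^2\le C\eps\ell$. Since $w^+(T)=0$, the function $w^\perp$ satisfies~\eqref{D1} without the term containing $\rho$. Together with Lemma~\ref{L:weights}, this gives the first bound. The second one follows from $F(y)-av^2=aw(y+v)-y^3$. By~\eqref{ric}, $r\coloneqq p-\Pi w$ solves
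\[
-\dot r=A_\Pi^*r+\Pi F(y)+F'(y)p,\qquad|r(T)|\le C\eps .
\]
The forcing is bounded by $C(\eps^{3/2}+\eps\e^{-2\lambda(T-t)})$, which gives the third bound.
\end{proof}

\subsection{The rate of convergence}

\begin{theorem}\label{T:rate}
Let Assumptions~\ref{A:stab} and~\ref{A:hid} hold, and let $R>0$ and $0<\theta<\min\{\sigma,\lambda/2\}$. There is $C$ such that, for all $\|z\|\le R$ and $T>0$,
\begin{equation}\label{upper}
0\le\fV(z)-\fV_T(z)\le C\Bigl(\bigl(\|z\|\e^{-\lambda T}\bigr)^{4/3}+\|z\|^2\e^{-4\theta T}\Bigr).
\end{equation}
The limit trajectories in Theorem~\ref{T:conv} satisfy $\|y(t)\|\le C\e^{-\theta t}$, and hence solve the ITH problem. Furthermore,
\[
\lim_{T\to+\infty}\tfrac1T\log\fG_R(T)=-4\min\{\tfrac\lambda3,\sigma\}.
\]
If $\lambda<3\sigma$, then $c\,\e^{-4\lambda T/3}\le\fG_R(T)\le C\e^{-4\lambda T/3}$ for all $T>0$.
\end{theorem}

\begin{proof}
Increasing $\theta$ slightly, we may assume $3\theta\ne\lambda$. Let first $0<\eps=\|z\|\le\eps_0$. Lemmas~\ref{L:weights} and~\ref{L:terminal} give $|y^\ob(T)|+\|y(T)\|^2\le C\eta^2$. Extend the optimal control by zero to $(T,T+1)$. On that interval $\|y\|\le C\eta$ and $\dot y^\ob=Ay^\ob+P_NF(y)$, so $|y^\ob|\le C\eta^2$. Therefore
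\[
\fV_{T+1}(z)-\fV_T(z)\le C\eta^4 .
\]
Summing over the horizons $T,T+1,\dots$ and using Theorem~\ref{T:conv}, we obtain~\eqref{upper}. Letting $T\to+\infty$ in Lemma~\ref{L:weights}, we see that a limit trajectory satisfies
\begin{equation}\label{decay}
\|y(t)\|\le C\eps^{1/2}\e^{-\theta t},\qquad|u(t)|\le C\eps\e^{-2\theta t}.
\end{equation}

Let now $\eps_0<\|z\|\le R$. By Lemma~\ref{L:global}, for $T>T_*$ an optimal state satisfies $\|y(t_0)\|\le\eps_0$ at some $t_0\le T_*$. Its tail is optimal, and
\[
\fV(z)-\fV_T(z)\le\fV(y(t_0))-\fV_{T-t_0}(y(t_0)).
\]
So~\eqref{upper} and the decay follow from the previous case. For $T\le T_*$, \eqref{upper} is trivial. Letting $\theta$ approach $\min\{\sigma,\lambda/2\}$, we obtain the upper bounds for $\fG_R$. It remains to prove the lower bounds.

\emph{The case $\lambda<3\sigma$.} Take $\theta>\lambda/3$ and $z=\eps e_K/\|e_K\|$. The adjoint equation gives
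\[
|(p(0),e_K)|=\Bigl|\int_0^T\e^{\lambda s}(F'(y)p,e_K)\,\dd s\Bigr|\le C\int_0^T\e^{\lambda s}h^3\,\dd s\le C\bigl(\eps^{3/2}+\rho^3\e^{\lambda T}\bigr).
\]
On the other hand, $\|v(0)\|\le C\eps^{1/2}\e^{-\lambda T}$. By Lemma~\ref{L:layers}, for $T$ large depending on $\eps$, we have $(p(0),e_K)\ge c\eps-C\eps^{3/2}$. Fix $\eps\le R$ small. Then $\rho^3\ge c\eps\e^{-\lambda T}$ for large $T$, and Lemma~\ref{L:quartic} gives
\[
\fV(z)-\fV_{T-1}(z)\ge\fV_T(z)-\fV_{T-1}(z)\ge\cJ_{(T-1,T)}(y,u)\ge c\rho^4\ge c\eps^{4/3}\e^{-4\lambda T/3}.
\]
Since $\fG_R$ is nonincreasing, the lower bound extends to all $T>0$.

\emph{The case $\lambda\ge3\sigma$.} Take $\theta\in(\sigma/2,\sigma)$ and $z=\eps e_{K+1}/\|e_{K+1}\|$, and let $(y,u)$ be a limit trajectory. Letting $T\to+\infty$ in Lemma~\ref{L:layers}, we find $\|y\|\le C\eps$ and $|u+B^*\Pi y|\le C\eps^{3/2}$. By~\eqref{lin} and~\eqref{eig}, $\|y(t)-\e^{-\sigma t}z\|\le C\eps^{3/2}$. Since $\Pi z=0$, it follows that $|u|\le C\eps^{3/2}$. Together with~\eqref{decay}, this gives
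\[
|F(y)+Bu|\le C\eps\min\{\eps^{1/2},\e^{-2\theta t}\}.
\]
By dominated convergence, $\int_0^\infty\e^{\sigma s}|F(y)+Bu|\,\dd s=o(\eps)$ as $\eps\to0$. Hence, for a fixed small $\eps\le R$, we have $(y(t),e_{K+1})\ge c\eps\e^{-\sigma t}$ for all $t$. By Lemma~\ref{L:quartic},
\[
\fV(z)-\fV_T(z)\ge\cJ_{(T,T+1)}(y,u)\ge c\|y(T+1)\|^4\ge c\eps^4\e^{-4\sigma T}.\qedhere
\]
\end{proof}

\subsection{The value function near zero}
We first define the cost of the terminal layer. For $f\in L^2((-\infty,0),\cE_N)$, let
\[
\mathfrak k(f)\coloneqq\min\bigl\{\cJ_{(-\infty,0)}(x,u)\mid x\in H^1((-\infty,0),\cE_N),\ u\in L^2,\ \dot x=Ax+P_NBu+f\bigr\},
\]
with unconstrained controls. The competitor $u=0$, $x(t)=-\int_t^0\e^{(t-s)A}f(s)\,\dd s$ shows that $\mathfrak k(f)\le C|f|_{L^2}^2$. The minimizer is unique and linear in $f$. Thus $\mathfrak k$ is a bounded quadratic form, and it vanishes only at $f=0$. Variations which keep $x(0)$ fixed give $u(s)=\gamma B^*\int_{-\infty}^s\e^{(t-s)A}x(t)\,\dd t$, so the minimizing control is bounded.

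For $\xi\in\cU$ we put
\[
\cK(\xi)\coloneqq\mathfrak k\bigl(t\mapsto aP_N(\e^{tA}\xi)^2\bigr),\qquad
\fW_T(z,\xi)\coloneqq\tfrac12|z-\e^{-TA}\xi|_\Pi^2+\cK(\xi).
\]
The function $\cK$ is a homogeneous polynomial of degree four. Since the mean of $(\e^{tA}\xi)^2$ is $|\e^{tA}\xi|^2$, it is positive for $\xi\ne0$. Hence $\cK(\xi)\ge c|\xi|^4$.

In the next theorem, $o(\cdot)$ refers to the joint limit $\|z\|\to0$, $T\to+\infty$, with no relation imposed between the two. It is uniform over the optimal pairs.

\begin{theorem}\label{T:form}
Under Assumptions~\ref{A:stab} and~\ref{A:hid},
\[
\fV_T(z)=\min_{\xi\in\cU}\fW_T(z,\xi)+o(\|z\|^2).
\]
Furthermore, $\fW_T(z,y^+(T))=\fV_T(z)+o(\|z\|^2)$ for every FTH optimal pair $(y,u)$.
\end{theorem}

\begin{proof}
Let $\eps=\|z\|$. It suffices to show that
\[
\fW_T(z,y^+(T))-o(\eps^2)\le\fV_T(z)\le\min\fW_T(z,\cdot)+o(\eps^2).
\]

\emph{The first inequality.} We use Lemma~\ref{L:layers}. By~\eqref{ric},
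\[
\tfrac\gamma2|y^\ob|^2+\tfrac12|u|^2=-\tfrac{\dd}{\dd t}\tfrac12|w|_\Pi^2+\tfrac12|u+B^*\Pi w|^2+(\Pi w,F(y)).
\]
Both $|w(T/2)|_\Pi^2$ and $\int_0^{T/2}|w||F(y)|\,\dd t$ are $o(\eps^2)$. Therefore
\[
\cJ_{(0,T/2)}\ge\tfrac12|z-\e^{-TA}\xi|_\Pi^2-o(\eps^2),\qquad\xi=y^+(T).
\]
Let $\chi(t)\coloneqq\min\{1,\max\{0,t-T/2\}\}$. After a time shift, $(\chi y^\ob,\chi u)$ is a competitor for $\mathfrak k$ with the forcing $\dot\chi y^\ob+\chi P_NF(y)$. In $L^2(-\infty,T)$, this forcing differs by $o(\eps)$ from $aP_Nv^2$, whose norm is $O(\eps)$. Thus $\cJ_{(T/2,T)}\ge\cK(\xi)-o(\eps^2)$. We add the two bounds.

\emph{The second inequality.} Let now $\xi$ minimize $\fW_T(z,\cdot)$, and let $v(t)=\e^{(t-T)A}\xi$. Comparison with $\xi=0$ gives $|\xi|\le C\eps^{1/2}$ and $|v(0)|\le C\eps$. The pair
\[
w_1(t)\coloneqq\e^{tA_\Pi}(z-v(0)),\qquad u_1\coloneqq-B^*\Pi w_1
\]
is $O(\eps\e^{-\omega t})$, and its cost on $\R_0$ is $\frac12|z-v(0)|_\Pi^2$.

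Let $(x,u_2)$ be the minimizer defining $\cK(\xi)$. On $(-\infty,0]$ we solve
\[
\dot w_2=Aw_2+Bu_2+a(\e^{tA}\xi)^2,\qquad w_2^\ob=x,\qquad w_2^+(0)=0,
\]
taking for $w_2^-$ the bounded solution. Then $w_2$ is bounded and square integrable in $\cH$, and tends to zero as $t\to-\infty$. The pair $(w_2,u_2)$ depends linearly on $\xi\otimes\xi$, so it is a combination of finitely many fixed pairs with coefficients $O(\eps)$. Consequently,
\[
\bar y\coloneqq w_1+v+w_2(\cdot-T),\qquad\bar u\coloneqq u_1+u_2(\cdot-T)
\]
satisfy $\|\bar y(0)-z\|=o(\eps)$ and $\cJ_{(0,T)}(\bar y,\bar u)=\fW_T(z,\xi)+o(\eps^2)$. Moreover,
\[
\dot{\bar y}=A\bar y+B\bar u+av^2,\qquad\sup\|\bar y\|\le C\eps^{1/2},\qquad|F(\bar y)-av^2|_{L^2((0,T),H)}\le C\eps^{3/2}.
\]

We apply the feedback $u=\bar u-B^*\Pi(y-\bar y)$ in~\eqref{sys}. The difference $d\coloneqq y-\bar y$ solves
\[
\dot d=A_\Pi d+\bigl(F(\bar y+d)-F(\bar y)\bigr)+\bigl(F(\bar y)-av^2\bigr).
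\]
As long as $\|d\|\le\eps$, the first bracket is bounded by $C\eps^{1/2}|d|$. By~\eqref{lin} and continuation, $\sup\|d\|+|d|_{L^2(H)}=o(\eps)$ on $(0,T)$. In particular $\sup|u|\le C\eps$, so $u$ takes values in $\mathbf C$. Its cost is $\fW_T(z,\xi)+o(\eps^2)$.
\end{proof}

For $\tau>0$, let $\cU_\tau\coloneqq\operatorname{span}\{e_k\mid N\le k\le K,\ 2\tau\lambda_k<1\}$. Define the symmetric operator $\Pi_\tau$ by
\[
(\Pi_\tau z,z)\coloneqq\min_{x\in\cU_\tau}|z-x|_\Pi^2 .
\]
The modes in $\cU_\tau$ are unstable and unpenalized. So, for each square integrable control, exactly one choice of their initial values makes them decay in the linearized system. Hence $\Pi_\tau$ is the stabilizing Riccati solution of the system with these modes deleted, extended by zero. In particular, $\Pi_\tau$ solves~\eqref{ric}. As $\tau$ increases, it runs through $K-N+2$ distinct solutions, the last one being $\Pi$.

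\begin{corollary}\label{C:stairs}
Let Assumptions~\ref{A:stab} and~\ref{A:hid} hold, and let $\tau>0$ satisfy $2\tau\lambda_k\ne1$ for $N\le k\le K$. Then, for every $z\in\cH$,
\[
\lim_{\eps\to0^+}\eps^{-2}\,\fV_{\tau\log(1/\eps)}(\eps z)=\tfrac12(\Pi_\tau z,z).
\]
\end{corollary}

\begin{proof}
With $T=\tau\log(1/\eps)$ and $De_k\coloneqq\eps^{\tau\lambda_k-1/2}e_k$, we have
\[
\eps^{-2}\fW_T(\eps z,\eps^{1/2}\xi)=\tfrac12|z-D\xi|_\Pi^2+\cK(\xi).
\]
The minimizers $\xi$ are bounded, so the component of $D\xi$ orthogonal to $\cU_\tau$ tends to zero. This gives the lower bound. For the upper bound, take $\xi=D^{-1}x$ with $x\in\cU_\tau$, and note that $\cK(\xi)\to0$.
\end{proof}

\section{Receding horizon control}\label{S:rhc}
Fix a sampling time $\delta>0$. For $T>\delta$, an \emph{RHC sequence} is a sequence $(z_j)_{j\ge0}$ in which $z_{j+1}=y(\delta)$, for some FTH optimal pair with horizon $T$ and initial state $z_j$. We introduce
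\begin{gather*}
c_1\coloneqq(\Pi e_K,e_K),\qquad c_2\coloneqq4\min\{\cK(\xi)\mid\xi\in\cU,\ (\xi,e_K)=1\},\qquad s_*\coloneqq(\e^{\lambda\delta}c_1/c_2)^{1/2},\\
\psi\coloneqq s_*\bigl(1-\e^{\delta A_\Pi}\bigr)^{-1}\bigl(\e^{\lambda\delta}-\e^{\delta A_\Pi}\bigr)e_K .
\end{gather*}
The constants $c_1$ and $c_2$ are positive. By~\eqref{eig}, $(\Pi\psi,e_K)=s_*c_1(1+\e^{\lambda\delta})$, so $\psi\ne0$.

\begin{theorem}\label{T:rhc}
Let Assumptions~\ref{A:stab} and~\ref{A:hid} hold.
\begin{enumerate}
\item[(a)] For every $T>\delta$ the origin is unstable. That is, there are $r>0$ and arbitrarily small $z_0$ such that every RHC sequence issued from $z_0$ leaves the ball of radius $r$.
\item[(b)] Given $R,\beta>0$, for all sufficiently large $T$, every RHC sequence with $\|z_0\|\le R$ satisfies
\[
\limsup_{j\to+\infty}\|\e^{2\lambda T}z_j-\iota\psi\|\le\beta\qquad\text{for some }\iota\in\{-1,0,1\}.
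\]
If $z_0=\e^{-2\lambda T}x_0$, where $x_0\in\cH$ is fixed and $(\Pi x_0,e_K)\ne0$, then this holds with $\iota=\operatorname{sign}(\Pi x_0,e_K)$ for all sufficiently large $T$.
\end{enumerate}
In particular, the supremum of $\limsup_j\|z_j\|$ over the RHC sequences with $\|z_0\|\le R$ equals $(\|\psi\|+o(1))\e^{-2\lambda T}$ as $T\to+\infty$.
\end{theorem}

\begin{proof}
(a) Here $T$ is fixed and the constants may depend on it. Let $\eps=\|z\|$ be small. By~\eqref{E1} and Lemma~\ref{L:apriori}, $\|y\|+|p|=O(\eps)$. Since $p^\perp(T)=0$, \eqref{adj} gives $p^\perp=O(\eps^2)$. So~\eqref{obs} holds with $f_1,f_2=O(\eps^2)$, $y^\ob(0)=z^\ob$, and $p^\ob(T)=0$. This boundary value problem is uniquely solvable, because homogeneous solutions satisfy $\frac{\dd}{\dd t}(p^\ob,y^\ob)=-\gamma|y^\ob|^2-|B^*p^\ob|^2$.

Hence $u$ is a linear function of $z^\ob$ up to $O(\eps^2)$, and $y(\delta)=\mathcal Mz+O(\|z\|^2)$. The operator $\mathcal M$ is compact in $\cH$, and $\mathcal Me_K=\e^{\lambda\delta}e_K$. The usual cone argument now applies. Split $\cH=\cH_1\oplus\cH_2$ spectrally, with $\cH_1\ne\{0\}$. Choose equivalent norms so that $\mathcal M$ expands $\cH_1$ by a factor at least $\varrho_1$ and has norm at most $\varrho_2$ in $\cH_2$, where $1<\varrho_2<\varrho_1$. In a small ball, the cone where the first component dominates is preserved, and that component grows geometrically.

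(b) \emph{Step 1: entering a small ball.} We follow the argument of~\cite{GrimmMesTunTee05}. Let $R_1\coloneqq1+\sup_{\|z\|\le R}\fV(z)$. By~\eqref{E3}, trajectories with $\|z_0\|\le R$ and cost at most $R_1$ stay in a ball of some radius $R_2$. Let $J_j$ be the closed-loop cost on $(j\delta,(j+1)\delta)$. Then $J_j+\fV_{T-\delta}(z_{j+1})=\fV_T(z_j)$. Thus $J_j\le\fV_T(z_j)$ and, if $\|z_{j+1}\|\le R_2$,
\[
J_j+\fV_T(z_{j+1})\le\fV_T(z_j)+\fG_{R_2}(T-\delta).
\]
By induction, $J_0+\dots+J_j\le R_1$ as long as $j\,\fG_{R_2}(T-\delta)\le1$. By Theorem~\ref{T:conv} and Lemma~\ref{L:global}, the sequence enters any prescribed ball around zero if $T$ is large.

\emph{Step 2: reaching the scale $\e^{-2\lambda T}$.} We have $\dot w=A_\Pi w+F(y)-BB^*(p-\Pi w)$. By Lemma~\ref{L:layers} and~\eqref{lin}, in the joint limit of Theorem~\ref{T:form},
\begin{equation}\label{step}
y(\delta)=\e^{\delta A_\Pi}\bigl(z-v(0)\bigr)+\e^{\delta A}v(0)+o(\|z\|),\qquad\|v(0)\|\le C\e^{-\lambda T}\|z\|^{1/2}.
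\end{equation}
The operator $\e^{\delta A_\Pi}$ is a strict contraction for the equivalent norm $\|x\|_*\coloneqq\sup_{t\ge0}\e^{\omega t}\|\e^{tA_\Pi}x\|$. By Young's inequality, there are $\vartheta<1$ and $\eps_1,C_1>0$ such that, for large $T$,
\[
\|y(\delta)\|_*\le\vartheta\|z\|_*+C_1\e^{-2\lambda T}\qquad\text{if }\|z\|_*\le\eps_1 .
\]
Fix any $R_3>C_1/(1-\vartheta)$. By Step~1, for large $T$ the rescaled sequence $x_j\coloneqq\e^{2\lambda T}z_j$ enters the ball $\|x\|_*\le R_3$. Once in this ball, it stays there.

\emph{Step 3: the limit map.} Let $z=\e^{-2\lambda T}x$ with $\|x\|_*\le R_3$. Below, $o(1)$ refers to $T\to+\infty$ and is uniform in $x$. By Lemma~\ref{L:apriori}, $\hat\xi\coloneqq\e^{\lambda T}y^+(T)$ is bounded. Since $\lambda_k>\lambda$ for $k<K$, we find
\begin{gather*}
\e^{2\lambda T}v(0)=(\hat\xi,e_K)e_K+o(1),\\
\e^{4\lambda T}\fW_T(z,\e^{-\lambda T}\hat\xi)=\tfrac12|x-(\hat\xi,e_K)e_K|_\Pi^2+\cK(\hat\xi)+o(1),
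\end{gather*}
and the second formula holds uniformly for all $\hat\xi$ in a bounded subset of $\cU$. By Theorem~\ref{T:form} and the homogeneity of $\cK$, the number $(\hat\xi,e_K)$ minimizes, up to $o(1)$, the uniformly convex function
\[
s\mapsto\tfrac12|x-se_K|_\Pi^2+\tfrac{c_2}4s^4 .
\]
So $(\hat\xi,e_K)=s(x)+o(1)$, where $s(x)$ is the real root of $c_1s+c_2s^3=(\Pi x,e_K)$. With $s_j\coloneqq s(x_j)$, \eqref{step} becomes
\begin{equation}\label{limmap}
x_{j+1}=\e^{\delta A_\Pi}(x_j-s_je_K)+\e^{\lambda\delta}s_je_K+o(1).
\end{equation}
Taking the scalar product with $\Pi e_K$ and using~\eqref{eig}, we obtain $s_{j+1}=\varphi(s_j)+o(1)$, where
\[
c_1\varphi(s)+c_2\varphi(s)^3=\e^{\lambda\delta}c_1s+\e^{-\lambda\delta}c_2s^3 .
\]
The function $\varphi$ is continuous, odd, and increasing, and $\varphi(s)-s$ has the sign of $s(s_*^2-s^2)$.

Fix $0<\beta'<s_*/2$ and let $T$ be large. If $s_j\ge\beta'$ and $|s_j-s_*|>\beta'$, the next term moves towards $s_*$ by at least a fixed amount, and it cannot jump over $[s_*-\beta',s_*+\beta']$. This interval is preserved. The same holds for negative values. Hence $|s_j-\iota s_*|\le\beta'$ for all large $j$, with some $\iota\in\{-1,0,1\}$.

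Since $\e^{\delta A_\Pi}$ is a strict contraction, \eqref{limmap} gives $\limsup_j\|x_j-\iota\psi\|\le C\beta'+o(1)$. This proves the first assertion of~(b). For the second one, choose $R_3\ge\|x_0\|_*$ and $\beta'<|s(x_0)|$.
\end{proof}

\section{Remarks on the assumptions}\label{S:remarks}

\subsection{Stabilizability}
Consider the indicator actuators and box constraints $|u_j|\le C_u$ of~\cite[sect.~4.3]{Rod22}. By~\cite[Thm.~2.1]{AzmiKunRod21}, if $M$ and then $C_u$ are large enough, a saturated linear feedback gives $|y(t)|\le\e^{-t}|z|$ and $|u(t)|\le C|y(t)|$ for all $z\in\cH$. Thus Assumption~\ref{A:stab} holds in that setting. It does not involve $N$.

\subsection{The failure of quadratic detectability}
Condition RH3 in~\cite[Assum.~2.1]{AzmiRod26} requires, for small data and with $C$ independent of $T$, an inequality of the form
\[
\int_0^T\|y\|^2\,\dd t\le C\bigl(\|z\|^2+\cJ_{(0,T)}\bigr).
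\]
Take $u=0$ and $z=\eps e_N$, divide by $\eps^2$, and let $\eps\to0$. We obtain $\int_0^T\e^{2\lambda_Nt}\,\dd t\le C$ for all $T$, which is false if $\lambda_N>0$. Lemma~\ref{L:quartic} is the substitute used here.

\subsection{An example}
The data in~\cite[sect.~4.3]{Rod22} are $\nu=0.1$, $\zeta_1=-1$, $\zeta_3=2$, and $N=20$. They give $a=1$, $b=2$, and
\[
K=1,\qquad\lambda=2-\tfrac{\pi^2}{10}\approx1.013,\qquad\sigma=\tfrac{4\pi^2}{10}-2\approx1.948 .
\]
For actuators satisfying Assumption~\ref{A:stab}, we may take $N=1$ instead. The unstable mode $\cos(\pi x)$ is then absent from the cost. Still, the FTH costs converge, with the sharp exponent $4\lambda/3\approx1.351$, and the ultimate RHC error has the exponent $2\lambda\approx2.026$.

\subsection{The restrictions}
For a given cubic, the hyperbolicity in Assumption~\ref{A:hid} excludes only the values $\nu=b/(\pi k)^2$. Theorem~\ref{T:conv} covers these values. For them we claim no rate, nor that the limit states are square integrable in time. The proof of Lemma~\ref{L:equil} is one-dimensional, and we make no claim about higher dimensions.

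\section{Concluding remarks}\label{S:final}
For the stabilizable one-dimensional Schl\"ogl model, the FTH costs approximate the cost of stabilization exactly when no nonzero equilibrium is invisible to the cost. For a cubic which is not odd, the mean already sees all of them. Under Assumption~\ref{A:hid}, the unpenalized unstable modes are stabilized by the ITH optimal controls only because their squares would disturb the mean.

This mechanism is weak near zero. By Corollary~\ref{C:stairs}, an unpenalized mode with eigenvalue $\lambda_k>0$ enters the leading order cost of a state of size $\eps$ only once the horizon exceeds about $\frac1{2\lambda_k}\log\frac1\eps$. A fixed horizon thus loses the least unstable mode below the size $\e^{-2\lambda T}$, and RHC stalls at that size. So, in this model, convergence of the FTH problems does not imply that RHC is asymptotically stabilizing for any horizon.

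\begin{thebibliography}{99}

\bibitem{AzmiKunRod21}
B.~Azmi, K.~Kunisch, and S.~S. Rodrigues.
Saturated feedback stabilizability to trajectories for the Schl\"ogl parabolic equation.
arXiv:2111.01329, 2021.

\bibitem{AzmiRod26}
B.~Azmi and S.~S. Rodrigues.
Receding horizon control with sensor-induced positive semidefinite state penalization.
arXiv:2611.11599, 2026.

\bibitem{CallierWillems81}
F.~M. Callier and J.~L. Willems.
Criterion for the convergence of the solution of the Riccati differential equation.
{\em IEEE Trans. Automat. Control}, 26:1232--1242, 1981.

\bibitem{CasasKunisch22}
E.~Casas and K.~Kunisch.
Infinite horizon optimal control problems for a class of semilinear parabolic equations.
arXiv:2112.06535, 2021.

\bibitem{ChafeeInfante74}
N.~Chafee and E.~F. Infante.
A bifurcation problem for a nonlinear partial differential equation of parabolic type.
{\em Applicable Anal.}, 4:17--37, 1974.

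\bibitem{CoronCrepeau04}
J.-M. Coron and E.~Cr\'epeau.
Exact boundary controllability of a nonlinear KdV equation with critical lengths.
{\em J. Eur. Math. Soc.}, 6:367--398, 2004.

\bibitem{GrimmMesTunTee05}
G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel.
Model predictive control: for want of a local control Lyapunov function, all is not lost.
{\em IEEE Trans. Automat. Control}, 50:546--558, 2005.

\bibitem{Kucera72}
V.~Ku\v{c}era.
On nonnegative definite solutions to matrix quadratic equations.
{\em Automatica}, 8:413--423, 1972.

\bibitem{KunPfeiffer20}
K.~Kunisch and L.~Pfeiffer.
The effect of the terminal penalty in receding horizon control for a class of stabilization problems.
{\em ESAIM Control Optim. Calc. Var.}, 26:58, 2020.

\bibitem{LiZhang96}
C.~Li and Z.~Zhang.
A criterion for determining the monotonicity of the ratio of two Abelian integrals.
{\em J. Differential Equations}, 124:407--424, 1996.

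\bibitem{LiuXiao13}
C.~Liu and D.~Xiao.
The monotonicity of the ratio of two Abelian integrals.
{\em Trans. Amer. Math. Soc.}, 365:5525--5544, 2013.

\bibitem{MullerWorthmann17}
M.~A. M\"uller and K.~Worthmann.
Quadratic costs do not always work in MPC.
{\em Automatica}, 82:269--277, 2017.

\bibitem{PalChiuGupta26}
M.~Pal, C.-Y. Chiu, and V.~Gupta.
Asymmetric exponential turnpike behavior in nonlinear optimal control through localized boundary sensitivity.
arXiv:2612.36531, 2026.

\bibitem{Rod22}
S.~S. Rodrigues.
Remarks on finite and infinite time-horizon optimal control problems.
arXiv:2212.02238, 2022.

\bibitem{TrelatZuazua15}
E.~Tr\'elat and E.~Zuazua.
The turnpike property in finite-dimensional nonlinear optimal control.
{\em J. Differential Equations}, 258:81--114, 2015.

\bibitem{Troltzsch10}
F.~Tr\"oltzsch.
{\em Optimal Control of Partial Differential Equations: Theory, Methods and Applications}.
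American Mathematical Society, 2010.

\bibitem{Willems71}
J.~C. Willems.
Least squares stationary optimal control and the algebraic Riccati equation.
{\em IEEE Trans. Automat. Control}, 16:621--634, 1971.

\end{thebibliography}

\end{document}
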